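# THE VALUE OF POLICY ACCESS IN SATURATED NETWORKS OF WEAKLY ACTUATED OSCILLATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much time followers lose by not knowing the policy that drives their leader. The reference model consists of $p$ identical limit-cycle oscillators in companion form, driven by an arbitrary time-varying policy of small magnitude $a$. The leader stays on the reference. The followers have unknown input gains and matched uncertainties, observe their neighbors without noise or delay, and can exceed the magnitude of the policy by a headroom $\varepsilon\le a^2$. The best deterministic protocol has worst-case synchronization time $(P/(2\bar z)+O(a))/\varepsilon$, where $P$ is the period and $\bar z$ is the mean absolute phase response. A message about the policy with at most $p$ possible values leaves this estimate unchanged. For fixed $p$, a message with $p+1$ values lowers the time to order $1/a+\log(1/\varepsilon)$, which is also the optimal order when the whole policy is known. Independent coin tosses can replace the message, in expectation and up to a factor logarithmic in the network size.

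## I. Introduction

A policy trained in simulation is tied to the model on which it was trained. One way to transfer it to other plants is to run it on a reference model and let an inner loop make each plant follow that model [2]. Arevalo-Castiblanco, Mojica-Nava and Uribe [1] apply this idea to networks with input saturation, building on distributed model reference adaptive control [3]. In their formulation, the leader has access to the policy, while a follower sees only the states and actions of its in-neighbors.

*This paper asks what access to the policy is worth, and how much of it a follower needs.* Without saturation, a follower can reproduce the action of its neighbor and add any correction. With saturation, the policy may use nearly the whole actuator range, and it may do so in the direction of the required correction. If the model is contracting, copying the action still gives exponential convergence. We study the basic case in which it does not: agents with a stable limit cycle, whose phase errors persist.

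Adaptive designs with magnitude limits give sufficient conditions for bounded errors [1], [2], [4], but no lower bounds on the convergence time. Time-optimal control of oscillators has been studied for targets known in advance [5], [6]. Randomization and auxiliary variables are known to help cooperating agents synchronize on the circle [7]. To the best of our knowledge, neither the optimal time to synchronize with an arbitrarily driven oscillator nor its dependence on information about the drive has been determined.

Several ideas come from other fields. Following an opponent's recorded trail is a classical pursuit strategy [8]. The count $p+1$ appears for cops on products of $p$ cycles [9], and a continuous version of that game is developed in [10]. Randomized pursuit is studied in [11], and measuring information about the future in bits is the advice model of online algorithms [12]. The players in [9]–[11] move without inertia. For our agents, equal phases do not imply equal states, and each correction excites transverse motion that feeds back into the phase.

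For the oscillator networks specified in Section II, the contributions are the following:

- We find the optimal worst-case time of deterministic followers, with its leading constant. It is of order $1/\varepsilon$, whatever the graph.
- We show that a message with $p+1$ values is necessary and sufficient to remove the $1/\varepsilon$ law.
- We prove that, for fixed $p$, this message gives the same order of time as the entire policy. For single-input agents, one bit is enough.
- We give a randomized protocol that needs no message and has expected time logarithmic in $1/\varepsilon$.

Section II states the problem. Section III treats a single agent, including one that knows the policy. Section IV gives the fast distributed protocols, and Section V proves the $1/\varepsilon$ law. Section VI applies the results to two models, and Section VII concludes.

**Notation.** The Euclidean norm is $|\cdot|$. The constants $c,C>0$, and those implicit in $O(\cdot)$, depend only on the function $f$ and the set $\Omega$ introduced below. They may change from line to line, while constants with subscripts are fixed. Differential inequalities hold almost everywhere.

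## II. Problem Formulation

A *channel* is a system
$$y^{(n)}=f(x)+\nu,\qquad x=(y,\dot y,\dots,y^{(n-1)}),\qquad n\ge2, \tag{1}$$
with $f$ smooth and scalar command $\nu$. If $f$ is $2\pi$-periodic in $y$, we may regard $y$ as an angle.

**Assumption 1.** For $\nu=0$, system (1) has an exponentially orbitally stable periodic solution $\gamma$ of least period $P$. Initial states lie in a compact subset $\Omega$ of its basin that contains a neighborhood of the orbit.

Let $\theta(x)\in\mathbb R/P\mathbb Z$ be the asymptotic phase [13], normalized by $\theta(\gamma(t))=t$. The phase response curve and its mean absolute value are
$$z(s)=\frac{\partial\theta}{\partial x_n}(\gamma(s)),\qquad \bar z=\frac1P\int_0^P|z(s)|\,ds .$$

The reference model has $p$ channels, with state $x_m$ and commands $v(t)=\pi(t,x_m(t))\in[-a,a]^p$. Policies may depend on time, so every measurable $v$ with these values can occur. Each such $v$ is optimal for the cost $|u-v(t)|^2$, which has the time-dependent form allowed in [1].

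There are $N\ge2$ agents. Channel $k$ of agent $i$ obeys
$$y_{ik}^{(n)}=f(x_{ik})+w_{ik}(t,x_i)+\lambda_{ik}u_{ik},\qquad |u_{ik}|\le\bar u_{ik}. \tag{2}$$
The gain $\lambda_{ik}>0$ is unknown. So is $w_{ik}$, which is measurable in $t$ and continuous in $x_i$. It collects disturbances and the matched difference between the agent and the reference model.

**Assumption 2.** For all $i,k$,
$$\lambda_{ik}\bar u_{ik}\ge a+\varepsilon+|w_{ik}(t,x)|$$
at all times, and for all $x$ in a neighborhood of the states that the reference model can reach from $\Omega^p$ with commands bounded by $2a$.

Thus each actuator can cancel its uncertainty and reproduce any action of the policy, with *headroom* $\varepsilon$ left over.

**Assumption 3.** The communication graph is directed and acyclic, with a spanning tree rooted at the leader, agent 1. The leader starts on the reference and remains on it.

Each follower selects one in-neighbor as its *parent*. It observes the state and command of its parent exactly and without delay. It knows $f,\Omega,a,\varepsilon$, its own input limits, and the time. A leader allowed to leave the reference could convey information through its motion, and we account for such information by an explicit message.

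**Definition 1.** An *instance* consists of a policy, initial states, and agents satisfying the assumptions. An *$M$-message protocol* assigns to each instance a symbol in $\{1,\dots,M\}$, which is broadcast at time zero. For each symbol, the followers use deterministic causal controllers. Causality means that, with the rest of the instance fixed, their inputs on $[0,t]$ are determined by $v$ on $[0,t]$.

**Definition 2.** The synchronization time is $\inf\{T: x_i(t)=x_m(t)\text{ for all }i\text{ and all }t\ge T\}$. We write $T_M$ for the infimum, over $M$-message protocols, of its supremum over instances. We write $T_\infty$ for the same quantity when the followers know the entire instance.

The followers of [1] correspond to $M=1$. Throughout, we assume
$$0<a\le a_0,\qquad 0<\varepsilon\le a^2,\qquad\text{and set}\qquad T_0=\frac1a+\log\frac1\varepsilon. \tag{3}$$
Here $a_0$ depends only on $f$ and $\Omega$, and it is reduced finitely many times in the proofs.

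**Example 1.** The mechanism is visible in the simpler model $\dot\theta=1+\nu$ on a circle of length $P$. A reference that imitates the follower, as far as its bound $a$ permits, lets their separation change at rate at most $\varepsilon$. Suppose instead that the follower is told whether the reference will gain on the free rotation over the next $P/a$ time units. It can then push the opposite way and meet the reference within that time.

## III. Control of a Single Agent

This section removes the heterogeneity, proves two single-channel estimates, and bounds what full access to the policy can achieve. The inner loop is an integral sliding mode [14]. For each channel, the agent simulates a copy $\xi_{ik}$ of (1) with command $\nu_{ik}$ and $\xi_{ik}(0)=x_{ik}(0)$, and applies
$$u_{ik}=-\bar u_{ik}\operatorname{sign}\big((x_{ik}-\xi_{ik})_n\big). \tag{4}$$

**Proposition 1.** *Let Assumptions 1 and 2 hold, and let $|\nu_{ik}|\le a+\varepsilon$. Then $x_i=\xi_i$ is the unique Filippov solution of (2), (4).*

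*Proof.* It is a solution because $(\nu_{ik}-w_{ik})/\lambda_{ik}\in[-\bar u_{ik},\bar u_{ik}]$. For any solution, let $e=x_{ik}-\xi_{ik}$. Assumption 2 gives $\frac{d}{dt}|e_n|\le|f(x_{ik})-f(\xi_{ik})|$, and $\dot e_l=e_{l+1}$ for $l<n$. Since $e(0)=0$, Gronwall's inequality gives $e\equiv0$. ∎

For upper bounds, we may therefore treat every agent as $p$ copies of (1) with $|\nu|\le a+\varepsilon$.

Near the orbit there are smooth coordinates $(\theta,\rho)$, with $\rho\in\mathbb R^{n-1}$ and $|\rho|\le r_0$, in which (1) becomes
$$\dot\theta=1+Z(\theta,\rho)\nu,\qquad \dot\rho=G(\theta,\rho)+W(\theta,\rho)\nu, \tag{5}$$
$$G(\theta,0)=0,\qquad Z(\theta,0)=z(\theta),\qquad \xi^\top\partial_\rho G\,\xi\le-2\mu|\xi|^2\quad\text{for all }\xi,$$
with $\mu>0$. To obtain them, note that the linearized flow $D\varphi_t$ contracts the bundle $\ker d\theta$ along $\gamma$. It strictly decreases the periodic metric $\int_0^\infty|D\varphi_t\xi|^2dt$. The bundle is orientable, so it has a periodic orthonormal frame. We let $\rho$ be the coordinates in this frame of the projection of $x-\gamma(\theta(x))$ onto the bundle, and take $r_0$ small.

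We have $\bar z>0$. Indeed, $q(t)=d\theta(\gamma(t))$ solves the adjoint equation, so $\dot q_l=-q_{l-1}-q_n\partial_lf$ for $l\ge2$. If $z=q_n$ vanished identically, so would $q$, contradicting $q\dot\gamma=1$.

Let $R=1+\|W\|_\infty/\mu$, and call $\{|\rho|\le Ra\}$ the *tube*. For $|\nu|\le2a$,
$$\tfrac{d}{dt}|\rho|\le-2\mu|\rho|+2a\|W\|_\infty .$$
Hence the tube is forward invariant. By compactness and continuous dependence, trajectories from $\Omega$ reach $|\rho|<r_0$ in bounded time, and so enter the tube by time $C\log(1/a)$. In the tube, $\dot\theta=1+O(a)\in[\frac12,2]$.

We lift phases to $\mathbb R$. A tilde marks a second trajectory of (1), called the *target*.

**Lemma 1 (Locking).** *There is $c_0\in(0,1]$ with the following property. Suppose that $x$ and $\tilde x$ are in the tube, that $|\tilde\nu|\le a$, and that $|\theta-\tilde\theta|+|\rho-\tilde\rho|\le c_0\varepsilon$ at time $t_0$. Then a causal command with $|\nu|\le a+\varepsilon$ gives $x=\tilde x$ for all $t\ge t_0+1$.*

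*Proof.* Let $Q$ be the polynomial of degree at most $2n-1$ whose jet $J=(Q,\dots,Q^{(n-1)})$ equals $x(t_0)-\tilde x(t_0)$ at $t_0$ and vanishes at $t_0+1$. Extend $Q$ by zero after $t_0+1$. The command
$$\nu=\tilde\nu+Q^{(n)}+f(\tilde x)-f(\tilde x+J)$$
produces $x=\tilde x+J$. It satisfies $|\nu-\tilde\nu|\le Cc_0\varepsilon\le\varepsilon$ for small $c_0$. ∎

Since the phase is strictly increasing, we can express the time, the command and $\rho$ as functions of it. The next lemma describes a trajectory that replays the commands of its target at the same phases.

**Lemma 2 (Replay).** *Let $x$ and $\tilde x$ be in the tube with commands bounded by $2a$. Suppose that $\nu(s)=\tilde\nu(s)+d(s)$, with $|d(s)|\le\eta\le a$, at all phases $s$ that $x$ visits during $[t_0,t]$. Then, with $s_0=\theta(t_0)$,*
$$|\rho(s)-\tilde\rho(s)|\le|\rho(s_0)-\tilde\rho(s_0)|\,e^{-\mu(s-s_0)}+C_1\eta. \tag{6}$$
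*Suppose also that the gap $\delta=\tilde\theta-\theta$, taken at equal times, lies in $[0,2P]$ on $[t_0,t]$. Then*
$$|\delta(t)-\delta(t_0)|\le\eta(\bar z+C_2a)(t-t_0)+C_2a. \tag{7}$$
*If, in addition, $d=\pm\eta\operatorname{sign}z$, then*
$$|\delta(t)-\delta(t_0)\pm\eta\bar z(t-t_0)|\le C_2a\,\big(1+\eta(t-t_0)\big). \tag{8}$$

*Proof.* By (5), $d\rho/ds=(G+W\nu)/(1+Z\nu)$. The $\rho$-derivative of the right side is $\partial_\rho G+O(a)$, whose symmetric part is at most $-\mu I$. Its $\nu$-derivative is bounded. This proves (6).

Next, $dt/ds=1/(1+Z\nu)$. This expression has $\rho$-derivative $O(a)$ and $\nu$-derivative $-z(s)+O(a)$. Therefore the lag $\ell(s)=t(s)-\tilde t(s)$ satisfies
$$\ell'(s)=-z(s)d(s)+O(a\eta)+O\big(a|\rho(s)-\tilde\rho(s)|\big).$$
The target gains phase $\delta$ in time $\ell$, so $\delta=\ell+O(a)$. Integrating and using (6), we obtain
$$\delta(t)-\delta(t_0)=-\int_{s_0}^{\theta(t)}z(s)d(s)\,ds+O\big(a+a\eta(t-t_0)\big).$$
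Finally, $\int_{s_0}^{\theta(t)}|z|=\bar z(t-t_0)+O(1+a(t-t_0))$. Since $\eta\le a$, both (7) and (8) follow. ∎

We can now give the benchmark for followers that know everything.

**Proposition 2.** *Under Assumptions 1–3 and (3), $T_\infty\ge cT_0$.*

*Proof.* Take agents with $w_{ik}=0$ and $\lambda_{ik}\bar u_{ik}=a+\varepsilon$. Consider one channel of a follower that starts on the orbit. If the reference starts half a period away, the gap changes at rate at most $3a\|Z\|_\infty$. Hence $T_\infty\ge c/a$.

For the logarithm, let $r^*\le(R-1)a$ be the supremum of $|\rho|$ over states reachable from the orbit with commands bounded by $a$. Scaling a command by $a/(a+\varepsilon)$ and applying (6) shows that the follower always satisfies
$$|\rho|\le r^*+C_1\varepsilon .$$

Choose a trajectory on $(-\infty,0]$, with command bounded by $a$, that lies on the orbit in the remote past and ends with $|\rho|\ge r^*-\varepsilon$. Increase $|\rho|$ at its endpoint by $(C_1+2)\varepsilon$, and solve (5) backward with the same command as a function of time. Let $L$ be a Lipschitz constant of (5). By Gronwall's inequality, the two trajectories differ by at most $a$ on $[-S,0]$, where
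$$S=\frac1L\log\frac{a}{(C_1+2)\varepsilon}\ge c\log\frac1\varepsilon .$$
The last inequality uses $a/\varepsilon\ge\varepsilon^{-1/2}$.

The perturbed trajectory thus starts in the tube, which lies in $\Omega$. After a time shift, it is an admissible reference whose state at time $S$ the follower cannot reach. ∎

The next section attains this order with very little information.

## IV. Distributed Synchronization with a Short Message

This section gives a control law that approaches the target from a prescribed side, and then uses it in the network. Fix $\tau=C_3T_0$, with $C_3$ chosen below. A sign $\beta\in\{-1,1\}$ is *favorable* for the target on $[t_0,t_0+\tau]$ if
$$\beta\big(\tilde\theta(t_0+\tau)-\tilde\theta(t_0)-\tau\big)\le0. \tag{9}$$
Thus speeding up is favorable if the target is on average no faster than the free oscillator. At least one sign is always favorable.

**Lemma 3.** *For each $\beta$ there is a causal law on $[t_0,t_0+\tau+1]$, with $|\nu|\le a+\varepsilon$, that has the following property. If $x$ and $\tilde x$ start in the tube, $|\tilde\nu|\le a$, and $\beta$ is favorable, then $x=\tilde x$ at time $t_0+\tau+1$.*

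*Proof.* Choose lifts so that $\Delta=\beta(\tilde\theta-\theta)$ lies in $[P,2P)$ at $t_0$. Let $\chi=z/\|z\|_\infty$ and $h=Ka$, with $K$ a large constant. On $[t_0,t_0+\tau]$ apply
$$\nu=(1-\alpha)\tilde\nu+\alpha\beta a\chi(\theta),\qquad \alpha=\min\{1,\Delta/h\}. \tag{10}$$
While $\Delta>0$, this gives $|\nu|\le a$ and $|\nu-\tilde\nu|\le2\Delta/K$.

We first show that the phase error dominates the transverse error $r=|\rho-\tilde\rho|$. In the tube, $\partial_\theta G=O(a)$. Hence (5) gives
$$\dot r\le-2\mu r+C\big(a+\tfrac1K\big)(\Delta+r),\qquad |\dot\Delta|\le C\big(a+\tfrac1K\big)(\Delta+r).$$
Fix $K$, and then $a_0$, so that $C(a+1/K)\le\mu/2$ and $h\le\min\{1,P\}$. Then
$$\tfrac{d}{dt}(r-\Delta)\le-\mu(r-\Delta).$$
Initially $r\le2Ra<\Delta$, so $r\le\Delta$ persists. It follows that $\dot\Delta\ge-\mu\Delta$, and $\Delta$ remains positive.

Now consider the function
$$V(\Delta)=\begin{cases}\Delta,&\Delta\ge h,\\ h+h\log(\Delta/h),&0<\Delta<h.\end{cases}$$
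It satisfies $V'=1/\alpha$ and $V\ge h\log\Delta$. Write $\tilde Z=Z(\tilde\theta,\tilde\rho)$. From (5) and (10),
$$\dot\Delta=\beta(\tilde Z-Z)\tilde\nu+\alpha(\beta Z\tilde\nu-aZ\chi),$$
and therefore
$$\dot V=\beta\tilde Z\tilde\nu-aZ\chi+\beta(\tilde Z-Z)\tilde\nu\Big(\frac1\alpha-1\Big).$$
Since $r\le\Delta$, we have $|\tilde Z-Z|\le C\Delta$, so the last term is $O(ah)=O(a^2)$. Also $\tilde Z\tilde\nu=\dot{\tilde\theta}-1$ and $Z=z+O(a)$. Thus
$$\dot V\le\beta(\dot{\tilde\theta}-1)-a\,z(\theta)\chi(\theta)+Ca^2. \tag{11}$$

By (9), the first term has nonpositive integral. Let $\zeta>0$ be the mean of the nonnegative periodic function $z\chi$. Since $\frac12\le\dot\theta\le2$ and we may assume $\tau\ge4P$,
$$\int_{t_0}^{t_0+\tau}z\chi\,dt\ge\frac\zeta2\Big(\frac\tau2-P\Big)\ge\frac{\zeta\tau}8 .$$
For small $a$, integration of (11) gives
$$Ka\log\Delta(t_0+\tau)\le2P-\frac{a\zeta\tau}{16}.$$
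Choose $C_3$ with $C_3\zeta/16\ge\max\{2P+1,K\}$. Then
$$\Delta(t_0+\tau)\le\varepsilon e^{-1/(Ka)}\le c_0\varepsilon/2 .$$
Since $r\le\Delta$, Lemma 1 completes the task in the remaining unit of time. If $\beta$ is unfavorable and the hypothesis of Lemma 1 fails, the law uses $\nu=0$ during that unit. ∎

Divide time into consecutive windows $I_0,I_1,\dots$ of length $\tau+1$. All our protocols begin with the same *gathering stage*:

1. During $I_0$, every follower uses $\nu=0$. By its end, all channels of all agents are in the tube.
2. During $I_1$, every follower applies Lemma 3 in each channel with the known target $\gamma(t)$, for which both signs are favorable.
3. From then on, a channel that coincides with the same channel of its parent at the start of a window copies the parent's command forever.

After $I_1$, all followers have the same state. A follower whose parent is another follower therefore coincides with that parent at all later times. Only the children of the leader remain to be synchronized.

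**Theorem 1.** *Let Assumptions 1–3 and (3) hold. For every $M\ge p+1$,*
$$cT_0\le T_\infty\le T_M\le C\log(p+1)\,T_0 .$$
*If $M\ge2^p$, then $T_M\le CT_0$. The constants do not depend on $p$, $N$ or the graph.*

*Proof.* The lower bound is Proposition 2. Let $q=\lceil\log_2(p+1)\rceil$, and fix $p+1$ distinct words in $\{-1,1\}^q$. The message names one of them. During $I_{j+1}$, for $1\le j\le q$, each child of the leader applies Lemma 3 in all its unsynchronized channels, using the $j$-th letter as $\beta$.

Fix a channel of the reference. Each window has at most one unfavorable sign, so at most one word is unfavorable in all $q$ windows. The $p$ channels together exclude at most $p$ words. The leader can compute them from the policy, and it sends a word that is not excluded. Every channel is then synchronized by time $(q+2)(\tau+1)$.

If $M\ge2^p$, the leader sends one favorable sign for each channel, and the window $I_2$ suffices. ∎

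The message can be replaced by guessing.

**Corollary 1.** *Under the same assumptions, there is a randomized protocol without any message whose expected synchronization time is at most $C\log(Np)\,T_0$, for every instance fixed independently of the coin tosses.*

*Proof.* After gathering, each child of the leader draws a fresh uniform sign for each unsynchronized channel in each window. Favorability depends only on the reference, so each attempt succeeds with conditional probability at least $1/2$. The probability that some channel remains unsynchronized after $j$ attempts is at most $\min\{1,Np\,2^{-j}\}$. Summing over $j$ proves the bound. ∎

It remains to show that no deterministic rule can replace the coins, and that $p+1$ values are needed.

## V. The Cost of Saturation without Enough Information

This section proves the main result. For the lower bound, the reference follows the trail of the follower that is trying to reach it.

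**Theorem 2.** *Let Assumptions 1–3 and (3) hold. For every graph and every $1\le M\le p$,*
$$\Big|\varepsilon T_M-\frac{P}{2\bar z}\Big|\le Ca .$$

*Proof. Lower bound.* Fix an $M$-message protocol, and take agents with $w_{ik}=0$ and $\lambda_{ik}\bar u_{ik}=a+\varepsilon$. Start every reference channel at $\gamma(0)$ and every follower channel at $\gamma(P/2)$.

Select one follower. For $k\le M$, let $x^{[k]}$ be the motion that its channel $k$ would have if symbol $k$ were broadcast, and let $\nu^{[k]}$ be the corresponding command. These are causal functions of $v$. Extend $x^{[k]}$ to negative times along the orbit, with zero command.

We construct a single reference input. Put $v_k=0$ for $k>M$. For $k\le M$, let the command of reference channel $k$ at phase $s$ be
$$v_k(s)=\frac{a}{a+\varepsilon}\,\nu^{[k]}(s). \tag{12}$$
Let $\delta_k$ be the phase of $x^{[k]}$ minus the phase of reference channel $k$, so that $\delta_k(0)=P/2$.

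To see that (12) is not circular, proceed in time steps of length $a/2$. Suppose that $a\le\delta_k\le P-a$ for all $k\le M$ at the start of a step. During the step, each phase advances by at most $a$. The reference therefore visits only phases that $x^{[k]}$ had reached before the step began. Thus (12) determines $v$ on the step, and causality then determines all the $x^{[k]}$ on it. Moreover, $0\le\delta_k\le P$ throughout the step.

Apply (7) on $[0,t]$ with target $x^{[k]}$ and $\eta=\varepsilon$. It gives
$$|\delta_k(t)-P/2|\le\varepsilon(\bar z+C_2a)t+C_2a. \tag{13}$$
The inequalities $a\le\delta_k\le P-a$ therefore persist, and the construction continues, up to
$$T^-=\frac{P/2-(C_2+1)a}{\varepsilon(\bar z+C_2a)} .$$
Set $v=0$ after $T^-$.

This input is a fixed function of time, and the protocol assigns the resulting instance some symbol $k$. Channel $k$ of the selected follower is then $x^{[k]}$. At time $T^-$, its phase differs from that of the reference modulo $P$. Hence $T_M\ge T^-\ge(P/(2\bar z)-Ca)/\varepsilon$.

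*Upper bound.* We use no message. After gathering, consider an unsynchronized channel of a child of the leader. It has recorded its target in the tube throughout $I_1$, which covers more than two laps. It can therefore apply $\nu(s)=\tilde\nu(s)+d(s)$ causally whenever $0\le\delta\le2P$. Put $\delta_0=(C_2+2)a$, and choose lifts with $\delta\in[\delta_0,P+\delta_0)$.

In the first stage, if $\delta\le\delta_0+P/2$, use $d=\varepsilon\operatorname{sign}z$ until $\delta=\delta_0$. Otherwise, use $d=-\varepsilon\operatorname{sign}z$ until $\delta=P+\delta_0$, and then change the lift so that $\delta=\delta_0$. By (8), the gap stays in $(0,2P)$ and the stage lasts at most
$$\frac{P/2+C_2a}{\varepsilon(\bar z-C_2a)}. \tag{14}$$

In the second stage, use $d=c_1\varepsilon\operatorname{sign}z$ until $\delta=c_0\varepsilon/3$, where $c_1\le1$ is chosen below. By (8), with $C_2a\le\bar z/2$, its duration $\sigma$ satisfies
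$$\frac{a}{2\bar zc_1\varepsilon}\le\sigma\le\frac{Ca}{c_1\varepsilon}.$$
The phase advances by at least $\sigma/2$. By (6) and $e^{-u}\le1/u$, the final transverse error at equal phases is at most
$$2Ra\,e^{-\mu\sigma/2}+C_1c_1\varepsilon\le\Big(\frac{8R\bar z}{\mu}+C_1\Big)c_1\varepsilon .$$
Fix $c_1$ so that this is at most $c_0\varepsilon/3$. Since $d\tilde\rho/ds=O(a)$, comparing at equal times adds at most $Ca\delta\le c_0\varepsilon/3$. Lemma 1 now applies.

By (3), both $1/a$ and $\log(1/\varepsilon)$ are at most $a/\varepsilon$. Gathering, the second stage and locking therefore take time $O(a/\varepsilon)$ in total. Adding (14) proves the theorem. ∎

**Remark 1.** The lower bound does not come from requiring exact synchronization. By (13), the phase error is still at least $P/4-O(a)$ at time $T^-/2$. For $\varepsilon=0$, the construction continues forever and keeps the error within $C_2a$ of half a period. Thus, when the agents have exactly the actuator of the reference model, no deterministic causal law without a message guarantees a small ultimate bound for all time-varying policies. This includes adaptive laws of the kind proposed in [1].

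## VI. Analysis of Two Models

This section checks Assumption 1 analytically for versions of the two models simulated in [1].

### A. Network of rotating pendulums

Consider a damped pendulum whose torque range is centered at $u_0$:
$$\ddot y=g\sin y-b\dot y+u_0+\nu,\qquad b>0,\quad u_0>g>0 .$$
For $\nu=0$ it has a globally attracting rotation with $\dot y>0$ [15]. By Liouville's formula, the nontrivial multiplier is $e^{-bP}$, so Assumption 1 holds for arbitrarily large compact sets $\Omega$.

The adjoint equation and its normalization give $(bz-\dot z)\dot y+z\ddot y=1$. The periodic solution is
$$z(t)=\dot y(t)\int_0^\infty\frac{e^{-bs}}{\dot y(t+s)^2}\,ds>0 .$$
Let $\omega(u_0)=2\pi/P$ be the mean angular speed. Averaging (5) with a small constant command gives $\omega'(u_0)=\omega\bar z$. Theorems 1 and 2 then yield
$$T_1=\frac1\varepsilon\Big(\frac{\pi}{\omega'(u_0)}+O(a)\Big),\qquad cT_0\le T_2\le CT_0 .$$
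The useful bit says whether the policy will turn the pendulum faster or slower than its free rotation.

### B. Third-order model

Combining the state matrix of the third-order example in [1] with the nonlinearity $\psi(y)=\kappa\tanh y$ gives
$$y^{(3)}=-\kappa\tanh y-2\dot y-3\ddot y+\nu .$$
At $\kappa=6$, the characteristic polynomial at the origin is $(s+3)(s^2+2)$, and the imaginary roots cross with $\operatorname{Re}(ds/d\kappa)=1/22$. There is no quadratic term, and the cubic term lowers the effective gain, so the Hopf bifurcation is supercritical. Assumption 1 therefore holds for $\kappa$ slightly above $6$.

This reference model has a Hurwitz state matrix and bounded trajectories in $\mathbb R^3$. The $1/\varepsilon$ law thus also occurs without an angle variable. For agents with seven such channels, a message with seven values still leaves time of order $1/\varepsilon$, while three bits give order $T_0$.

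## VII. Conclusions

We have measured the value of policy access for saturated networks of weakly actuated oscillators. For fixed actuator size and vanishing headroom, deterministic followers need worst-case time of order $1/\varepsilon$, while followers that know the policy need time of order $\log(1/\varepsilon)$. A message closes this gap exactly when it has at least $p+1$ values, and coin tosses close it in expectation.

The protocols use exact, undelayed measurements and a common clock, and the lower bounds range over time-varying policies. The analysis requires an attracting cycle and separately saturated channels, so it does not cover swing-up of the unbiased pendulum in [1]. That case, stationary policies, and actuators shared among channels remain open.
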